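\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\HL}{\mathbf{H}}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Calib}{\mathrm{Cal}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Far}{\mathsf{Far}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\walk}{\mathsf{walk}}
\newcommand{\guard}{\mathsf{guard}}
\newcommand{\rf}{\mathsf{ref}}
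\newcommand{\mis}{\operatorname{mis}}
\newcommand{\clk}{\operatorname{cl}}

\begin{document}
\title{Hamming Logics of Filter Bubbles: A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logics of filter bubbles of Li and Yan are complete and decidable for a
fixed population. We study the static laws that hold for every finite
population and every finite set of attitudes, when agents are compared by
normalized Hamming distance. For a finite set of rational thresholds
containing $0$ and $1$, this hybrid logic is decidable if there is at most one
other threshold and it does not exceed $1/2$. In all other cases it is
$\Pi^0_1$-complete and has no recursive axiomatization. With a single modality
for a rational threshold $0<r<1$ and no nominals, the logic is KTB for
$r\leq1/2$ and is $\Pi^0_1$-complete for $r>1/2$.
\end{abstract}

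\section{Introduction}

A \emph{bubble} is recognized by two distance thresholds. Its members lie
within the lower threshold of one another, and all outsiders lie beyond the
higher one. \citet{liyan} introduce a hybrid logic of such thresholds and
extend it with personalized feeds, which change attitudes and thereby
distances. Their completeness and decidability theorems fix the population
and, in the dynamic case, a finite set of attitudes. A general law about
bubbles, or a guarantee about a feed, should depend on neither. In this paper,
we ask whether such laws can be axiomatized for the distance used in their
example. This is the \emph{normalized Hamming distance}, the proportion of
attitudes on which two agents disagree.

Counting disagreements is also the usual measure of similarity in logics of
link formation, where agents and features are again fixed in advance
\citep{smets,baccini}. Over arbitrary metric spaces, threshold modalities give
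decidable logics. The undecidability results in that setting use stronger
operators or a fixed geometry such as the plane \citep{kutz,wz}. Further
distance logics are studied by \citet{agnew} and \citet{harding}. The closest
negative results are due to \citet{kss}. They consider words of a fixed length
at Hamming distance exactly one, and obtain undecidability from products of
S5. There the alphabet is unbounded, and the product structure is part of the
frame. Our alphabet is binary, our dimension is unbounded, and a population
may occupy any set of profiles.

We answer the question for every finite set of rational thresholds containing
$0$ and $1$. The logic is decidable if at most one threshold lies in $(0,1)$
and that threshold is at most $1/2$. Otherwise it is $\Pi^0_1$-complete
(Theorem~\ref{thm:main}). Hence any two thresholds $0<\varepsilon<\eta<1$ for
a bubble already exclude a recursive axiomatization. For the grids
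$\{0,1/m,\ldots,1\}$ of Li and Yan, the logic is decidable exactly when
$m\leq2$; their own example has $m=3$. Nominals are needed in our proof only
when no threshold lies in $(1/2,1)$. Indeed, the basic modal logic of one
rational threshold $0<r<1$ is KTB for $r\leq1/2$ and is $\Pi^0_1$-complete for
$r>1/2$ (Theorem~\ref{thm:unimodal}).

The main obstacle is that the language cannot fix a positive distance. In a
finite model, all distances can be shrunk slightly without changing any
threshold relation. A geometric encoding of a grid therefore has errors, and
these accumulate over large grids. We first force a model to deviate from an
ideal cube in essentially one direction, by an unknown positive amount. All
errors are bounded in terms of this amount. We then use the same amount to
drive a clock of bounded range, so that a model can contain a long computation
only if its errors are correspondingly small. The first step is in the spirit
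of \citet{bq}. It uses the Fourier method of dictatorship tests \citep{kkmo}
and the theorem of \citet{fkn}. Errors are also balanced against running time,
in an algebraic setting, by \citet{msz}.

Section~2 defines the logics and settles the decidable cases. Section~3 shows
that in the other cases the given thresholds can simulate arbitrary rational
ones. Section~4 proves the classification and applies it to bubble formation
under feeds. Section~5 lists some remaining questions.

\section{The static logic of Hamming networks}

\subsection{Language and semantics}

Let $T$ be a finite set of rationals with $\{0,1\}\subseteq T\subseteq[0,1]$.
Over countably infinite sets of atoms $p$ and nominals $i$, the language
$\Lang_T$ is given by
\[
\varphi::=p\mid i\mid\neg\varphi\mid(\varphi\land\varphi)
\mid\dm r\varphi\mid@_i\varphi\qquad(r\in T).
\]
We write $[r]\varphi$ for $\neg\dm r\neg\varphi$.

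\begin{definition}[Hamming network]
A Hamming network consists of a finite nonempty set $A$ of agents, a finite
nonempty set $P$ of atoms, a set $\Omega$ of nominals naming the agents
bijectively, and a profile $S(a)\subseteq P$ for each $a\in A$. Its distance is
\[
d(a,b)=|S(a)\sd S(b)|/|P|.
\]
\end{definition}

These are the network models of \citet{liyan} for the normalized Hamming
distance. An atom $p$ holds at $a$ when $p\in S(a)$, and a nominal holds at the
agent it names. The formula $@_i\varphi$ holds when $\varphi$ holds at the agent
named by $i$. The formula $\dm r\varphi$ holds at $a$ when $\varphi$ holds at
some $b$ with $d(a,b)\leq r$. Thus $[1]$ is the universal modality.

\begin{definition}[Hamming logic]
$\HL_T$ is the set of $\varphi\in\Lang_T$ that hold at every agent of every
Hamming network whose $P$ and $\Omega$ contain the symbols of $\varphi$.
\end{definition}

So $\HL_T$ collects the laws common to all choices of $P$ and $\Omega$. It is a
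$\Pi^0_1$ set, since countermodels can be enumerated.

\subsection{Weighted models}

It is convenient to separate the atoms of a formula from the attitudes that
determine distances.

\begin{definition}[Weighted model]
A weighted model consists of a nonempty set $A$ of agents, a probability space
$(Q,\mu)$, measurable profiles $S(a)\subseteq Q$, and an arbitrary valuation in
which the nominals under consideration name distinct agents. Its distance is
$d(a,b)=\mu(S(a)\sd S(b))$. It is \emph{finite} if $A$ and $Q$ are finite.
\end{definition}

Every Hamming network is a finite weighted model.

\begin{lemma}\label{lem:weighted}
Suppose that $\varphi$ is satisfied in a finite weighted model. If $\dm0$
occurs in $\varphi$, suppose also that agents at distance zero agree on the
atoms of $\varphi$. Then $\varphi$ is satisfied in a Hamming network with the
same agents.
\end{lemma}

\begin{proof}
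The threshold relations impose finitely many strict and non-strict rational
linear inequalities on the point masses. We may therefore take $\mu$ rational
and, after splitting points and deleting null ones, uniform on $n$ points. Let
$\varphi$ have $k$ atoms. Choose $k'\geq k$ with $k\leq rk'$ for all positive
$r\in T$. Let $P$ consist of $l$ copies of $Q$, the atoms of $\varphi$ with
their given values, and $k'-k$ atoms that are false everywhere. An old distance
$d$ becomes $(lnd+e)/(ln+k')$, where $0\leq e\leq k$. If $d\leq r$, this is at
most $r$; for $r=0$ we use the additional hypothesis. If $d>r$, it exceeds $r$
for large $l$. Finally, give fresh names to the unnamed agents.
\end{proof}

\subsection{One threshold at most one half}

Let $T=\{0,r,1\}$ with $0<r\leq1/2$. A \emph{graph model} is a finite set with
a valuation as above, an equivalence relation $\sim_0$ that preserves atoms,
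and a reflexive symmetric relation $\sim_r$ on the $\sim_0$-classes. We regard
$\sim_r$ as a relation on agents and let $\sim_1$ be total.

\begin{proposition}\label{prop:decidable}
For this $T$, a formula is satisfiable in a Hamming network iff it is
satisfiable in a graph model. Moreover, $\HL_T$ is decidable.
\end{proposition}

\begin{proof}
A Hamming network gives a graph model. Conversely, let $C$ be the set of
classes of a graph model, and put $Q=\{\pm1\}^C\cup\{*\}$. Give $*$ mass
$1-2r$, and give $x\in\{\pm1\}^C$ mass
\[
2r\,2^{-|C|}\Bigl(1-|C|^{-2}\sum_{\{c,c'\}:\,c\not\sim_r c'}x_cx_{c'}\Bigr).
\]
The agents in $c$ receive the profile $\{x:x_c=1\}$. Distinct classes are at
distance $r$ if they are related, and at distance $r(1+|C|^{-2})$ otherwise.
Lemma~\ref{lem:weighted} now applies.

For decidability, take a graph model of $\varphi$. The \emph{type} of an agent
is the set of subformulas and nominals of $\varphi$ true at it. Map each agent
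to the pair consisting of its type and the set of types in its class. Let
pairs with the same second component form a class, and relate two new classes
if they are images of related classes. Read the valuation from the first
component. The map preserves all three relations. Conversely, the types of two
related pairs are realized by two related agents. Induction on subformulas
therefore shows that the map preserves truth. The number of pairs is bounded by
a computable function of $\varphi$.
\end{proof}

\section{Simulation of distance constraints}

Call $T$ \emph{rich} if one of the following holds.
\begin{itemize}
\item[] \emph{Case I.} There is $r\in T$ with $1/2<r<1$. We then put $s=r$.
\item[] \emph{Case II.} There are $r,s\in T$ with $0<r<s\leq1/2$.
\end{itemize}
Every set that is not rich is contained in one covered by
Proposition~\ref{prop:decidable}. Throughout this section, fix a rich $T$, one
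of the two cases, and $r,s$. Note that $r\neq1/2$.

\subsection{Landmarks and calibration}

Let $J$ be a finite set. Let $w\in\mathbb Q^J$ have positive entries with sum
$1$, and let $v\in\mathbb Q^J$ be nonzero with sum $0$. Write $\one$ for the
all-one vector. For even $n>8$, let $\Gamma$ consist of the subsets of
$J\times\{1,\ldots,n\}$ that meet each block $\{j\}\times\{1,\ldots,n\}$ in an
even number of points. It is a group under symmetric difference, written $+$.
For $z\in\Gamma$, let $u(z)\in[0,1]^J$ list the proportions of the blocks
occupied by $z$. For $\sigma\subseteq J$, put
$\hat\sigma=\sigma\times\{1,\ldots,n\}\in\Gamma$.

For each $g\in\Gamma$, take a \emph{landmark symbol} $\ell_g$. It is an atom in
Case~I and a nominal in Case~II. Let $\Calib_n$ be the conjunction, over
$g,z\in\Gamma$, of
\begin{align*}
&\dm1\ell_g,\\
&[1](\ell_g\to\neg\dm s\ell_{g+z})
 &&\text{if }w\cdot u(z)=s\text{ and }v\cdot u(z)>0,\\
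&[1](\ell_g\to\dm r\ell_{g+z})
 &&\text{if }u(z)=r\one\text{, in Case II only}.
\end{align*}

For small $\lambda>0$, let $\mu_\lambda$ give each point of block $j$ the mass
$(w_j+\lambda v_j)/n$. Then $\mu_\lambda(z)=(w+\lambda v)\cdot u(z)$. Hence
$\Calib_n$ holds under $\mu_\lambda$ when each $\ell_g$ is true at a single
agent with profile $g$. The next lemma is an approximate converse. Its errors
are bounded by $\lambda$ itself, however small $\lambda$ is and however large
$v$ was chosen.

\begin{lemma}[Calibration]\label{lem:calibration}
There is $n$ with the following property. In every weighted model of
$\Calib_n$, there are $\lambda>0$, $g\in\Gamma$, a measurable $O\subseteq Q$, a
measurable partition $(Q_j)_{j\in J}$ of $Q$, and agents $b_\sigma$ satisfying
$\ell_{g+\hat\sigma}$ for all $\sigma\subseteq J$, such that
\begin{equation}\label{eq:calibration}
\sum_{j\in J}|\mu(Q_j)-w_j-\lambda v_j|\leq\lambda,
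\qquad
\mu\bigl(S(b_\sigma)\sd O\sd Q_\sigma\bigr)\leq\lambda.
\end{equation}
Here $Q_\sigma=\bigcup_{j\in\sigma}Q_j$, and empty parts are allowed.
\end{lemma}

\begin{proof}
Suppose not. For each factorial $n>8$, choose a model in which the conclusion
fails, and choose agents $a_g$ satisfying $\ell_g$. All limits are taken along
this sequence, with $J,w,v$ fixed.

\smallskip\noindent\emph{Step 1: Fourier weights.}
For $q\in Q$, define $f_q:\Gamma\to\{\pm1\}$ by $f_q(g)=-1$ iff $q\in S(a_g)$.
This function depends on $q$ only through a finite measurable partition. The
characters of $\Gamma$ are the maps $g\mapsto(-1)^{|U\cap g|}$, where $U$ is
determined up to complementation within blocks. The \emph{degree} of a
character is the least size of such a $U$. Put
\[
W_\chi=\int\widehat{f_q}(\chi)^2\,d\mu(q),
\qquad\text{so that}\qquad\sum_\chi W_\chi=1.
\]
Let $W_j$ be the total weight of the $n$ characters of degree one in block $j$,
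and let $\nu$ be the total weight in degrees other than one. Put $h_j=W_j-w_j$
and $H=\sum_j|h_j|$. Then $\nu=-\sum_jh_j\leq H$.

Call $u\in(0,1)^J$ \emph{admissible} if every $nu_j$ is an even integer. Each
fixed rational $u\in(0,1)^J$ is eventually admissible. For admissible $u$,
choose $z$ uniformly subject to $u(z)=u$, and put $k_\chi(u)=\E\chi(z)$. Let
$t=w\cdot u$ and $\rho=1-2t$. For independent uniform $g\in\Gamma$, Parseval's
identity gives
\begin{align}
\Phi(u)&:=2\bigl(t-\E\,d(a_g,a_{g+z})\bigr)
 =\sum_\chi W_\chi\bigl(k_\chi(u)-\rho\bigr)\notag\\
&\phantom{:}=-2h\cdot(u-t\one)
 +\sum_{\deg\chi\neq1}W_\chi\bigl(k_\chi(u)-\rho\bigr).\label{eq:phi}
\end{align}
The last equality uses $k_\chi(u)=1-2u_j$ in degree one, together with
$w\cdot(u-t\one)=0$. By $\Calib_n$, we have $\Phi(u)<0$ whenever $w\cdot u=s$
and $v\cdot u>0$. In Case~II, we also have $\Phi(r\one)\geq0$.

\smallskip\noindent\emph{Step 2: a uniform estimate.}
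If admissible vectors $u$ tend to $t\one$, where $0<t<1$, then
\begin{equation}\label{eq:kraw}
\max_\chi\bigl|k_\chi(u)-(1-2t)^{\deg\chi}\bigr|\longrightarrow0,
\end{equation}
with $0^0=1$. Since the blocks of $z$ are independent, it suffices to consider
one block and a subset $U$ of size at most $n/2$. Any fixed number of
coordinates of $z$ are asymptotically independent with mean $t$. This proves
the claim for $|U|<k$, for any fixed $k$. If $|U|\geq k$, choose $k$ disjoint
pairs in the block, each with exactly one point in $U$. If $z$ splits one of
them, exchange the two points of the first split pair. This is an involution
that reverses the sign of $\chi(z)$. Thus $|k_\chi(u)|$ is at most the
probability that no pair is split. That probability does not depend on $U$ and
tends to $(1-2t(1-t))^k$. Also $|1-2t|^{|U|}\leq|1-2t|^k$. Letting $k$ grow
proves~\eqref{eq:kraw}.

\smallskip\noindent\emph{Step 3: $H>0$ and $\nu=o(H)$.}
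Since $v$ is not a multiple of $w$, there is $b\in\mathbb Z^J$ with
$w\cdot b=0$ and $v\cdot b>0$. The vector $u=s\one+2b/n$ is eventually
admissible, and $\Phi(u)<0$. By~\eqref{eq:phi} and $\nu\leq H$, this forces
$H>0$. Define
\[
\Psi(x)=\sum_{\deg\chi\neq1}W_\chi(x^{\deg\chi}-x),
\qquad\rho=1-2s.
\]
Equations~\eqref{eq:phi} and~\eqref{eq:kraw} give $\Psi(\rho)\leq o(H)$.

In Case~I, $-1<\rho<0$. Then $\rho^k-\rho\geq|\rho|-|\rho|^3>0$ for every
$k\neq1$, so $\nu=o(H)$.

In Case~II, put $\rho'=1-2r$, so that $0\leq\rho<\rho'<1$. From
$\Phi(r\one)\geq0$ we obtain $\Psi(\rho')\geq-o(H)$. Let $\nu'$ be the weight in
degrees at least two. Then
\[
o(H)\geq\frac{\Psi(\rho)}{1-\rho}-\frac{\Psi(\rho')}{1-\rho'}
=\sum_{\deg\chi\geq2}W_\chi\sum_{k=1}^{\deg\chi-1}\bigl((\rho')^k-\rho^k\bigr)
\geq(\rho'-\rho)\nu'.
\]
Moreover, $(1-\rho)(\nu-\nu')\leq\Psi(\rho)+\nu'$. Again $\nu=o(H)$.

\smallskip\noindent\emph{Step 4: the direction of $h$.}
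Pass to a subsequence on which $h/H$ converges to some $h^*$. This vector is
nonzero, and its entries sum to $0$ by Step~3. Let $b$ be rational with
$w\cdot b=0$ and $v\cdot b>0$, scaled so that $s\one+b\in(0,1)^J$. Dividing
$\Phi(s\one+b)<0$ by $H$ gives $h^*\cdot b\geq0$ in the limit. By density, this
holds for all real $b$ with $w\cdot b=0$ and $v\cdot b\geq0$. Hence
$h^*=\kappa v+\kappa'w$ with $\kappa\geq0$. Summing the entries gives
$\kappa'=0$, so $\kappa>0$. With $\lambda=\kappa H$, we have
\begin{equation}\label{eq:direction}
W_j=w_j+\lambda v_j+o(\lambda),\qquad\nu=o(\lambda).
\end{equation}

\smallskip\noindent\emph{Step 5: the partition.}
We need the theorem of \citet{fkn} on $\Gamma$, and adapt the proof in
\citet[Section~9.1]{odonnell}. Let $x_i$ be the characters of degree one, and
let $f'=\sum_ic_ix_i$ be the degree-one part of $f_q$. Put
$\nu_q=1-\sum_ic_i^2$ and $Y=\sum_{i\neq i'}c_ic_{i'}x_ix_{i'}$. Then
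$\int\nu_q\,d\mu=\nu$, and
\[
\E|Y|\leq\nu_q+\E|(f'-f_q)(f'+f_q)|\leq3\sqrt{\nu_q}.
\]
Bonami's lemma states that $\E Y^4\leq81(\E Y^2)^2$ for a polynomial of degree
two in independent uniform signs. It applies here because any eight of the
$x_i$ are independent, as $n>8$. H\"older's inequality gives
$(\E Y^2)^3\leq(\E|Y|)^2\,\E Y^4$, and so $\E Y^2\leq729\nu_q$. Therefore
\[
\max_ic_i^2\geq\sum_ic_i^4=(1-\nu_q)^2-\tfrac12\E Y^2\geq1-367\nu_q.
\]
Choose a maximizing index $i(q)$ and the sign $\epsilon_q$ of its coefficient,
both as functions of $f_q$. Then $f_q$ differs from $\epsilon_qx_{i(q)}$ on a
proportion at most $367\nu_q$ of $\Gamma$. Let $Q_j$ consist of those $q$ for
which $i(q)$ lies in block $j$. The degree-one weight of $f_q$ in block $j$ is
within $367\nu_q$ of $1$ if $q\in Q_j$, and of $0$ otherwise. Thus
$|\mu(Q_j)-W_j|\leq367\nu$.

By averaging over $\Gamma$, there is $g$ such that
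\[
\sum_{\sigma\subseteq J}
\mu\{q:f_q(g+\hat\sigma)\neq\epsilon_qx_{i(q)}(g+\hat\sigma)\}
\leq367\cdot2^{|J|}\nu.
\]
Put $O=\{q:\epsilon_qx_{i(q)}(g)=-1\}$ and $b_\sigma=a_{g+\hat\sigma}$. The set
in the summand for $\sigma$ is exactly $S(b_\sigma)\sd O\sd Q_\sigma$.
By~\eqref{eq:direction}, both inequalities in~\eqref{eq:calibration} hold for
large $n$ in our subsequence. This contradicts the choice of the models.
\end{proof}

\subsection{Specifications and their translation}

Let $\Theta$ be a finite set of rationals in $[0,1]$, unrelated to $T$, and let
$K$ be a positive integer.

\begin{definition}[Specification]
A specification over $\Theta$ consists of finitely many colours and finitely
many clauses $\Near(\alpha,\beta,\theta)$, $\Far(\alpha,\beta,\theta)$ and
$\Step(\alpha,\beta,\theta)$. Here $\alpha,\beta$ are sets of colours and
$\theta\in\Theta$.

A \emph{configuration} is a nonempty set of points. Each point carries one
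colour and a measurable subset of a common space of measure at most $1$. Let
$D(x,y)$ be the measure of the symmetric difference of these subsets. An
\emph{exact solution} is a finite configuration over a finite probability space
that satisfies the clauses as in the middle column below. For $\tau>0$, a
\emph{$(K,\tau)$-solution} is any configuration that satisfies them as in the
last column. The variables $x$ and $y$ range over points with colours in
$\alpha$ and $\beta$, respectively.
\[
\begin{array}{l|l|l}
&\text{exact solution}&(K,\tau)\text{-solution}\\\hline
\Near(\alpha,\beta,\theta)&\forall x\,\exists y\;D(x,y)\leq\theta
 &\forall x\,\exists y\;D(x,y)\leq\theta+\tau\\
\Far(\alpha,\beta,\theta)&\forall x\,\forall y\;D(x,y)\geq\theta
 &\forall x\,\forall y\;D(x,y)\geq\theta-\tau\\
\Step(\alpha,\beta,\theta)&\forall x\,\exists y\;D(x,y)<\theta
 &\forall x\,\exists y\;D(x,y)\leq\theta-K\tau
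\end{array}
\]
\end{definition}

Thus a $(K,\tau)$-solution may make errors, but its strict inequalities must
hold with a margin $K$ times as large.

\begin{lemma}[Simulation]\label{lem:simulation}
For fixed $\Theta$ and $K$, there is a computable map from specifications
$\mathcal S$ to formulas $\varphi_{\mathcal S}\in\Lang_T$ such that:
\begin{itemize}
\item[(a)] if $\mathcal S$ has an exact solution, then $\varphi_{\mathcal S}$
has a finite weighted model;
\item[(b)] if $\varphi_{\mathcal S}$ has a weighted model, then $\mathcal S$
has a $(K,\tau)$-solution for some $\tau>0$.
\end{itemize}
The only modalities of $\varphi_{\mathcal S}$ are $\dm r$, $\dm s$ and $\dm1$,
and in Case~I it has no nominals. It remains true when an unnamed agent that
satisfies no atom is added to a weighted model.
\end{lemma}

\begin{proof}
We store a configuration on a small part $F$ of the probability space. The rest
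of the space is padding, which shifts each required threshold to $r$.

\smallskip\noindent\emph{The weights.}
Put $C=1+4/|1-2r|$ and $c^*=(K+1)(4C+2)$. A \emph{parameter} is a pair
$e=(\theta,c)$ with $\theta\in\Theta\cup\{0\}$ and $c\in\{0,2,c^*\}$. Write
$o=(0,0)$. Take two \emph{left sorts} $L,L'$ and a \emph{right sort} $R_e$ for
each parameter $e$. Assign the parameter $o$ to the pair $(L,R_e)$, and the
parameter $e$ to the pair $(L',R_e)$.

Let $\Pi$ be the set of all sets of sorts. Say that $\pi\in\Pi$
\emph{separates} a pair if it contains exactly one of its members. We choose a
rational $0<\omega<\min\{r,1-r\}$, positive rationals $w_\pi$, and rationals
$v_\pi$, with $\sum_\pi w_\pi=1-\omega$ and $\sum_\pi v_\pi=1$. For every
left--right pair with parameter $(\theta,c)$, we require
\begin{equation}\label{eq:padding}
\sum_{\pi\text{ separates the pair}}w_\pi=r-\omega\theta,
\qquad
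\sum_{\pi\text{ separates the pair}}v_\pi=c.
\end{equation}
Such a choice exists. The indicators of separation have the form $(1-\chi)/2$
for distinct nontrivial characters $\chi$ of $(\Pi,\sd)$. Together with the
constant function they are linearly independent, so the equations are solvable
for all right-hand sides. For $\omega=0$, there is a positive solution
$(w_\pi)$: include the sorts independently, each left sort with a small
probability $\gamma>0$ and each right sort with probability
$(r-\gamma)/(1-2\gamma)$. A positive rational solution then exists for all
small rational $\omega$.

Put $w_F=\omega$, $v_F=-1$ and $\xi=(r-\omega/2)/(1-\omega)$. Then $0<\xi<1$ and
\begin{equation}\label{eq:xi}
\frac\omega2+\xi(1-\omega)=r,\qquad1-2\xi=\frac{1-2r}{1-\omega}.
\end{equation}
Choose an even $p>0$ such that $\xi p$ is an integer. Let
$J=(\Pi\cup\{F\})\times\mathbb Z_p$, and divide each entry of $w$ and $v$
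equally among its $p$ parts. Fix $n$ and $\Gamma$ by
Lemma~\ref{lem:calibration}. For a sort $Z$ and $t\in\mathbb Z_p$, define
$\sigma(Z,t)\subseteq J$ as follows. It contains $(F,t')$ iff
$t'-t\in\{0,\ldots,p/2-1\}$. It contains $(\pi,t')$ iff exactly one of
$Z\in\pi$ and $t'-t\in\{0,\ldots,\xi p-1\}$ holds.

\smallskip\noindent\emph{The formula.}
For each $g\in\Gamma$, take separate atoms for all sorts and colours. We omit
the index $g$ and read a set of colours as a disjunction. Define
\[
\Diamond_e\psi:=\dm r\bigl(R_e\land\dm r(L'\land\dm r(R_o\land
\dm r(L\land\psi)))\bigr).
\]
Let $\psi_g$ be the conjunction of $\dm1L$ and all instances of the following
formulas, each prefixed by $[1]$:
\begin{align*}
&Z\to\neg\dm r\ell_{g+\hat\sigma(Z,t)}&&\text{in Case I},\\
&Z\to\dm r\ell_{g+\hat\sigma(Z,t)}&&\text{in Case II},\\
&L\to\dm rR_e,\qquad R_o\to\dm rL',\\
&L\to\text{``exactly one colour holds''},\\
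&L\land\alpha\to\Diamond_{(\theta,0)}\beta
 &&\text{for each clause }\Near(\alpha,\beta,\theta),\\
&L\land\alpha\to\neg\Diamond_{(\theta,2)}\beta
 &&\text{for each clause }\Far(\alpha,\beta,\theta),\\
&L\land\alpha\to\Diamond_{(\theta,c^*)}\beta
 &&\text{for each clause }\Step(\alpha,\beta,\theta).
\end{align*}
Call the first two lines the \emph{sort axioms}. Put
$\varphi_{\mathcal S}=\Calib_n\land\bigwedge_{g\in\Gamma}\psi_g$. Apart from
the colours and clauses, all data are finite and independent of $\mathcal S$.
So the map is computable. The last two sentences of the lemma follow by
inspection, since every quantification over agents is relativized to a sort or
a landmark symbol.

\smallskip\noindent\emph{Proof of (a).}
Take an exact solution over $(Q_0,\mu_0)$. Let
$Q=J\times\{1,\ldots,n\}\times Q_0$, with measure $\mu_\lambda\otimes\mu_0$ for
a small $\lambda>0$. For each $g$, include one landmark agent with profile
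$g\times Q_0$. Then $\Calib_n$ holds.

For a sort $Z$ and a point $x$, define $X_{Z,x}\subseteq Q$ as follows. Over
$(\pi,t)\in J$, it is full if $Z\in\pi$ and empty otherwise. Over $(F,t)$, it
consists of the triples whose last coordinate lies in the set carried by $x$.
Include an agent $(g,Z,x)$ with profile $(g\times Q_0)\sd X_{Z,x}$. It satisfies
just the $g$-indexed atoms for $Z$ and for the colour of $x$.

The distance from $(g,Z,x)$ to the landmark $g+\hat\sigma(Z,t)$ is
\[
(\omega-\lambda)/2+\xi(1-\omega+\lambda)=r+\lambda(\xi-1/2).
\]
By~\eqref{eq:xi}, this exceeds $r$ in Case~I and is below $r$ in Case~II. So
the sort axioms hold. If $(Z,Z')$ is a left--right pair with parameter
$(\theta,c)$, the distance between $(g,Z,x)$ and $(g,Z',y)$ is
\[
r-\omega\theta+c\lambda+(\omega-\lambda)D(x,y).
\]
There are finitely many values $D(x,y)$. For small $\lambda$, this distance is
therefore at most $r$ iff $D(x,y)\leq\theta$ when $c=0$, and iff
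$D(x,y)<\theta$ when $c\geq2$. In particular, a link with parameter $o$ means
$D(x,y)=0$. The remaining conjuncts of $\psi_g$ follow.

\smallskip\noindent\emph{Proof of (b).}
Apply Lemma~\ref{lem:calibration}, and use the atoms of $\psi_g$ for the
resulting $g$. Replace every profile by its symmetric difference with $O$,
which preserves all distances. Put $Q_F=\bigcup_tQ_{(F,t)}$.
By~\eqref{eq:calibration},
$\omega-2\lambda\leq\mu(Q_F)\leq\omega$.

Let $Y_Z$ be the union of the $Q_{(\pi,t)}$ with $Z\in\pi$. For an agent $x$ of
sort $Z$, put $\delta=\mu((S(x)\setminus Q_F)\sd Y_Z)$. Counting at each point
of $Q$ gives
\[
\frac1p\sum_t\mu\bigl(S(x)\sd Q_{\sigma(Z,t)}\bigr)
=\frac{\mu(Q_F)}2+\xi(1-\mu(Q_F))+(1-2\xi)\delta.
\]
The sum of the first two terms on the right is within $\lambda$ of $r$. Hence
the average of $d(x,b_{\sigma(Z,t)})$ is within $2\lambda$ of
$r+(1-2\xi)\delta$. In Case~I, this average exceeds $r$ and $1-2\xi<0$. In
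Case~II, it is at most $r$ and $1-2\xi>0$. In both cases, \eqref{eq:xi} gives
$\delta\leq2\lambda/|1-2r|$.

Put $D(x,y)=\mu((S(x)\sd S(y))\cap Q_F)/\omega$. Suppose that the sorts of
$x,y$ form a left--right pair with parameter $(\theta,c)$. The bound on
$\delta$, together with~\eqref{eq:calibration} and~\eqref{eq:padding}, gives
\begin{equation}\label{eq:link}
\bigl|d(x,y)-r-\omega(D(x,y)-\theta)-c\lambda\bigr|\leq C\lambda.
\end{equation}

Take as points the agents of sort $L$, with their profiles restricted to $Q_F$
and with the measure $\mu/\omega$. Put $\tau=(4C+2)\lambda/\omega$. If
$\Diamond_{(\theta,c)}\beta$ holds at a point $x$, apply~\eqref{eq:link} to the
four links of a witnessing path. This gives a $\beta$-point $y$ with
\[
D(x,y)\leq\theta+(4C-c)\lambda/\omega,
\]
which verifies the $\Near$ and $\Step$ clauses.

Finally, suppose that $x,y$ violate $\Far(\alpha,\beta,\theta)$, so that
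$D(x,y)<\theta-\tau$. Choose an $r$-neighbour $x'$ of $x$ of sort
$R_{(\theta,2)}$, an $r$-neighbour $y''$ of $y$ of sort $R_o$, and an
$r$-neighbour $y'$ of $y''$ of sort $L'$. These three links have parameter $o$,
so $D(x',y')<\theta-(C+2)\lambda/\omega$. By~\eqref{eq:link}, $d(x',y')<r$.
Thus $\Diamond_{(\theta,2)}\beta$ holds at $x$, contrary to $\psi_g$.
\end{proof}

\section{The decision problem for Hamming logics}

\subsection{Tilings and a clock}

An instance of the \emph{rectangle tiling problem} consists of a finite set of
tiles, binary relations $E_1,E_2$ on it, and tiles
$t_{\mathrm{in}},t_{\mathrm{fin}}$. Let $\ee_1=(1,0)$ and $\ee_2=(0,1)$. A
solution is a map $f$ from some rectangle
$\{0,\ldots,N_1\}\times\{0,\ldots,N_2\}$ to the tiles, such that
$f(0,0)=t_{\mathrm{in}}$, $f(N_1,N_2)=t_{\mathrm{fin}}$, and
$(f(z),f(z+\ee_k))\in E_k$ whenever both positions lie in the rectangle.
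Solvability is $\Sigma^0_1$-complete, by the standard encoding of halting
computations \citep{veb}.

\begin{lemma}[Tiling]\label{lem:tiling}
Let $\Theta=\{0,1/96,\ldots,1\}$. There are a constant $K$ and a computable map
from tiling instances to specifications over $\Theta$ such that:
\begin{itemize}
\item[(a)] if the instance is solvable, the specification has an exact
solution;
\item[(b)] if the specification has a $(K,\tau)$-solution for some $\tau>0$,
the instance is solvable.
\end{itemize}
\end{lemma}

\begin{proof}
We multiply all measures, thresholds and errors by $96$.

\smallskip\noindent\emph{The specification.}
A \emph{marked tile} is a tile together with a subset of $\{1,2\}$, where only
$t_{\mathrm{fin}}$ may have both marks. Mark $1$ indicates the last column, and
mark $2$ the last row. Two marked tiles are \emph{$k$-compatible} if their
tiles are related by $E_k$ and they agree on mark $3-k$.

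Take nine \emph{grid blocks} $j\in\mathbb Z_3^2$ of size $10$, and six
\emph{clock blocks} $(i,\pm)$, $i\in\mathbb Z_3$, of size $1$. Write $|b|$ for
the size of a block $b$. The colours are $\rf(\sigma)$ for each set $\sigma$ of
blocks, and $\cell(j,t)$, $\walk(j,t)$ and $\guard(j)$ for each
\emph{position} $j\in\mathbb Z_3^2$ and marked tile $t$. We call points of the
last three kinds cells, walkers and guards. They have the following prescribed
masses.
\begin{itemize}
\item $\cell(j,t)$ has total mass $20$. It has mass $5$ on each of the blocks
$j$, $j+\ee_1$, $j+\ee_2$, $j+\ee_1+\ee_2$, and mass $0$ on all other blocks.
\item $\guard(j)$ has total mass $10$. It has mass $5$ on each of $j$ and
$j+\ee_2$, and mass $0$ on all other blocks.
\item $\walk(j,t)$ has total mass $23$, and the same masses as $\cell(j,t)$ on
the grid blocks. Its \emph{phase} is $i=j_1+j_2$. It has mass $1$ on each of
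$(i-1,+)$ and $(i+1,-)$, and mass $0$ on $(i-1,-)$ and $(i+1,+)$. Its separate
masses on $(i,+)$ and $(i,-)$ are not prescribed.
\end{itemize}
To \emph{fix} the distance from $\alpha$ to $\beta$ at $\theta$ is to include
both $\Near(\alpha,\beta,\theta)$ and $\Far(\alpha,\beta,\theta)$. A dot stands
for all marked tiles. The clauses are as follows.
\begin{itemize}
\item[(C1)] Every colour $\rf(\sigma)$ occurs, and some $\walk((0,0),t)$ occurs
with $t$ a marked version of $t_{\mathrm{in}}$. These are $\Near$ clauses from
the set of all colours, with threshold $96$. The distance from $\rf(\sigma)$ to
$\rf(\sigma')$ is fixed at $\sum_{b\in\sigma\sd\sigma'}|b|$.
\item[(C2)] If a colour has prescribed total mass $m$, its distance to
$\rf(\varnothing)$ is fixed at $m$. If it also has prescribed mass $m_b$ on
$b$, its distance to $\rf(\{b\})$ is fixed at $m+|b|-2m_b$.
\item[(C3)] $\Near(\cell(j,t),\cell(j+\ee_k,\cdot),20)$ if $t$ lacks mark $k$,
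and\\ $\Far(\cell(j,t),\cell(j+\ee_k,t'),30)$ if $t,t'$ are not $k$-compatible.
\item[(C4)] $\Near(\cell(j,\cdot),\guard(j+\ee_1+\ee_2),20)$ and
$\Far(\cell(j,\cdot),\guard(j),20)$.
\item[(C5)] $\Near(\walk(j,t),\cell(j,t),3)$, and\\
$\Step(\walk(j,t),\walk(j+\ee_k,\cdot),24)$ if $k$ is the least mark that $t$
lacks.
\end{itemize}

Suppose that the space is partitioned into the blocks, and write $D_b$ for the
distance within block $b$. Let $x,y$ be two cells, or two walkers, at positions
$j$ and $j+\ee_k$. Exactly two grid blocks have prescribed mass $5$ for both.
The \emph{mismatch} $\mis(x,y)$ is the sum of $D_b(x,y)$ over these two common
blocks. For a walker $x$ of phase $i$, the \emph{clock value} $\clk(x)$ is its
mass on $(i,+)$ minus its mass on $(i,-)$. If all sizes and masses are as
prescribed, then
\begin{align}
D(x,y)&=20+\mis(x,y)&&\text{for cells},\label{eq:cells}\\
D(x,y)&=24+\mis(x,y)-\clk(x)+\clk(y)&&\text{for walkers}.\label{eq:walkers}
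\end{align}
Indeed, four further grid blocks contribute $5$ each. For walkers, the pairs of
clock blocks with indices $i$, $i+1$ and $i+2$ contribute $1-\clk(x)$,
$1+\clk(y)$ and $2$, respectively.

\smallskip\noindent\emph{Proof of (a).}
Take a solution, and mark its last column and last row. For each
$z\in\{0,\ldots,N_1+2\}\times\{0,\ldots,N_2+2\}$, choose a subset $X_z$ of
measure $5$ in the grid block $z\bmod3$. Take the subsets within one block to
be distinct coordinate halves of a finite cube, so that any two are at distance
$5$. For each $z$ in the rectangle, include a cell with the marked tile of $z$
and the set
\[
X_z\cup X_{z+\ee_1}\cup X_{z+\ee_2}\cup X_{z+\ee_1+\ee_2}.
\]
For $z'=z+\ee_1+\ee_2$, include a guard consisting of $X_{z'}$ and the
complement of $X_{z'+\ee_2}$ in its block. The positions of these points are
$z$ and $z'$ modulo $3$. Let $\rf(\sigma)$ be the union of the blocks in
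$\sigma$.

Follow the first row and then the last column, a path of $N=N_1+N_2$ steps. At
its $l$th position, $0\leq l\leq N$, include a walker that agrees with the cell
there on the grid blocks. Give it its prescribed clock masses, together with
masses $1-l/(N+1)$ on $(i,+)$ and $l/(N+1)$ on $(i,-)$.

Clauses (C1) and (C2) are immediate. Cells for $z$ and $z'\equiv z+\ee_k$ have
mismatch $0$ if $z'=z+\ee_k$, and $10$ otherwise. This gives (C3). The guard
for $z+\ee_1+\ee_2$ is at distance $20$ from the cell for $z$. A cell and a
guard with the same position are at distance $10+0+10$ if they belong to the
same $z$, and $10+5+5$ otherwise. This gives (C4). Clock values strictly
decrease along the path, so~\eqref{eq:walkers} gives (C5).

\smallskip\noindent\emph{Proof of (b).}
Take a $(K,\tau)$-solution. The constants in $O(\tau)$ below are absolute. In
particular, they do not depend on $K$ or on the instance. We use the fact that
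the three distances between three subsets of a set of measure $m$ sum to at
most $2m$.

We first recover the blocks. Two points of colour $\rf(\sigma)$ are both at
distance at least $96-\tau$ from a point for the complement of $\sigma$. Hence
they are within $2\tau$ of each other. Choose a representative of each
$\rf(\sigma)$. Every distance fixed in (C1) or (C2) then holds to the
representative, up to $3\tau$. By taking symmetric differences, we may assume
that the representative of $\rf(\varnothing)$ is empty. The representatives of
the colours $\rf(\{b\})$ have measures $|b|+O(\tau)$ and pairwise intersections
of measure $O(\tau)$. The space has measure at most $96=\sum_b|b|$, so changes
of measure $O(\tau)$ turn them into a partition. By (C2), all prescribed masses
hold on this partition up to $O(\tau)$. So do~\eqref{eq:cells}
and~\eqref{eq:walkers}.

A witness for the $\Near$ clause of (C3) therefore has mismatch $O(\tau)$. A
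witness for that of (C4) agrees with the cell on block $j+\ee_1+\ee_2$ up to
$O(\tau)$. A witness for that of (C5) agrees with the walker on all grid blocks
up to $O(\tau)$. Moreover, if a cell $x$ and a guard $u$ both have position
$j$, the $\Far$ clause of (C4) gives
$D_j(u,x)+D_{j+\ee_2}(u,x)\geq10-O(\tau)$. For two cells $x,y$ and a guard $u$
at position $j$, the bound on three distances within block $j+\ee_2$ yields
\begin{equation}\label{eq:guard}
D_{j+\ee_2}(x,y)\leq D_j(u,x)+D_j(u,y)+O(\tau).
\end{equation}

We next run the clock. Start at an initial walker $w_0$ given by (C1), and
follow the $\Step$ clauses to obtain $w_1,w_2,\ldots$. Put
$\gamma_l=\mis(w_l,w_{l+1})$. By~\eqref{eq:walkers},
\[
\gamma_l+K\tau\leq\clk(w_l)-\clk(w_{l+1})+O(\tau).
\]
Clock values have absolute value at most $1+O(\tau)$. Summing over $N\geq1$
steps gives
\begin{equation}\label{eq:budget}
\sum_{l<N}\gamma_l+(K-C_1)N\tau\leq2
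\end{equation}
for an absolute constant $C_1$. Take $K>C_1$. Since $\tau>0$, the walk stops,
say after $N$ steps. Its last tile has both marks and so is $t_{\mathrm{fin}}$.
If $N=0$, a single tile solves the instance. Otherwise
$\tau\leq N\tau\leq2/(K-C_1)$. A sufficiently large absolute $K$ thus makes
$N\tau$ smaller than any absolute positive constant that we need.

In particular, two cells at positions $j$ and $j+\ee_k$ with mismatch at most
$6$ are at distance at most $26+O(\tau)<30-\tau$. By (C3), their tiles are
$k$-compatible. Choose a cell $y_l$ for $w_l$ by (C5). Then
$\mis(y_l,y_{l+1})\leq\gamma_l+O(\tau)$, so consecutive tiles of the walk are
compatible. Since $2$-compatibility preserves mark $1$, the walk makes $N_1$
steps in direction $1$ and then $N_2$ steps in direction $2$, for some
$N_1+N_2=N$.

It remains to fill the rectangle. Put $x_{a,0}=y_a$ and $x_{N_1,c}=y_{N_1+c}$.
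We choose the other cells $x_{a,c}$, at positions $(a,c)\bmod3$, row by row.
For $a<N_1$, we maintain that $x_{a,c}$ lacks mark $1$, and that $x_{a,c}$ and
$x_{a+1,c}$ differ on each of their two common blocks by at most
\[
\delta_c:=\sum_{l<N_1+c}\gamma_l+C_2(c+1)\tau.
\]
Here $C_2$ is an absolute constant. By~\eqref{eq:budget}, we can choose $K$
after $C_2$ so that $\delta_c\leq3$ for all $c\leq N_2$. Adjacent tiles in each
row are then $1$-compatible.

Row $0$ has the required properties. Suppose that row $c<N_2$ has them. Its
last cell lacks mark $2$, so all its cells do. For $a<N_1$, choose $x_{a,c+1}$
from $x_{a,c}$ by (C3) with $k=2$. Their mismatch is $O(\tau)$. Hence their
tiles are $2$-compatible, and $x_{a,c+1}$ lacks mark $1$.

Fix $a<N_1$ and let $j=(a+1,c+1)\bmod3$. Block $j$ is common to $x_{a,c}$,
$x_{a+1,c}$, $x_{a,c+1}$ and $x_{a+1,c+1}$. The triangle inequality gives
\begin{equation}\label{eq:row}
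D_j(x_{a,c+1},x_{a+1,c+1})\leq\delta_c+\gamma_{N_1+c}+O(\tau).
\end{equation}
Choose a guard $u$ for $x_{a,c}$ by (C4), and a cell $y$ for $x_{a,c+1}$ by
(C3) with $k=1$. Both have position $j$. Up to $O(\tau)$, the points $u$, $y$
and $x_{a,c+1}$ agree on block $j$, and $y$ and $x_{a,c+1}$ agree on block
$j+\ee_2$. Applying~\eqref{eq:guard} to $y$ and $x_{a+1,c+1}$ therefore shows
that~\eqref{eq:row} also holds with $D_{j+\ee_2}$ in place of $D_j$. The new
$O(\tau)$ terms do not involve $C_2$. For large enough $C_2$, both bounds are
at most $\delta_{c+1}$. This completes the induction, and the tiles of the
cells $x_{a,c}$ solve the instance.
\end{proof}

\subsection{Decidability and axiomatizability}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $T$ be a finite set of rationals with $\{0,1\}\subseteq T\subseteq[0,1]$.
If $T\cap(0,1)$ is empty or consists of one number at most $1/2$, then $\HL_T$
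is decidable. Otherwise $\HL_T$ is $\Pi^0_1$-complete and has no recursive
axiomatization. In particular, the logic of the grid $\{0,1/m,\ldots,1\}$ is
decidable for $m\leq2$ and is not recursively enumerable for $m\geq3$.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:decidable}. Otherwise $T$ is
rich. Take $\Theta$ and $K$ from Lemma~\ref{lem:tiling}. Given a tiling
instance, compute its specification $\mathcal S$, and then
$\varphi_{\mathcal S}$ by Lemma~\ref{lem:simulation}. If the instance is
solvable, parts (a) of these lemmas give a finite weighted model of
$\varphi_{\mathcal S}$. Since $\dm0$ does not occur, Lemma~\ref{lem:weighted}
gives a Hamming network. Conversely, if $\varphi_{\mathcal S}$ has any weighted
model, parts (b) show that the instance is solvable. Thus
$\neg\varphi_{\mathcal S}\in\HL_T$ iff the instance is unsolvable. The
$\Pi^0_1$ upper bound was noted in Section~2.
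\end{proof}

The converse direction did not use finiteness. For rich $T$, validity is
therefore $\Pi^0_1$-hard over every class of weighted models that contains the
Hamming networks. Allowing infinite populations, unequal weights or a continuum
of attitudes does not restore axiomatizability.

\begin{theorem}[One modality]\label{thm:unimodal}
Let $0<r<1$ be rational. Consider the formulas built from atoms, Boolean
connectives and $\dm r$ alone that are valid in all Hamming networks. This set
is the modal logic KTB if $r\leq1/2$, and is $\Pi^0_1$-complete if $r>1/2$.
\end{theorem}

\begin{proof}
KTB is the logic of finite reflexive symmetric frames, by filtration
\citep{brv}. So the first claim follows from Proposition~\ref{prop:decidable}.

Let $r>1/2$, and choose an integer $k\geq1/(2r-1)$. As in the bound of
\citet{plotkin}, no $k+1$ agents are pairwise farther apart than $r$.
Otherwise the $\pm1$-valued indicators $f_0,\ldots,f_k$ of their profiles would
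give
\[
0\leq\int\Bigl(\sum_if_i\Bigr)^2d\mu<(k+1)\bigl(1-k(2r-1)\bigr)\leq0.
\]
A shortest path with $2k$ edges in the graph $d\leq r$ would contain such
agents. Hence $\dm r^{2k}$ quantifies over the whole connected component of the
current agent.

Take $\varphi_{\mathcal S}$ from Case~I, and replace $\dm1$ by $\dm r^{2k}$. If
the new formula holds at an agent, the component of that agent is a weighted
model of $\varphi_{\mathcal S}$. Conversely, take a finite weighted model of
$\varphi_{\mathcal S}$. Replace $Q$ by $Q\times\{0,1\}$, with the uniform
measure on the second factor, and each profile $S$ by $S\times\{0,1\}$. Add an
agent with profile $Q\times\{1\}$ that satisfies no atom. It is at distance
$1/2$ from every other agent, so the model is connected. It still satisfies
$\varphi_{\mathcal S}$, and hence satisfies the new formula. We conclude as in
Theorem~\ref{thm:main}.
\end{proof}

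\begin{corollary}[No computable cutoff]
Let $T$ be rich. No computable function of a satisfiable $\varphi\in\Lang_T$
bounds the least number of agents in a Hamming network satisfying $\varphi$.
The same holds for the least number of attitudes.
\end{corollary}

\begin{proof}
For $N$ agents, enumerate the valuations and candidate threshold relations in
which agents at distance zero agree on the atoms of $\varphi$. Realizability of
each candidate is a rational linear feasibility problem in the measures of the
$2^N$ Venn regions of the profiles. By Lemma~\ref{lem:weighted}, satisfiability
with $N$ agents is thus decidable uniformly in $N$. A computable bound would
contradict Theorem~\ref{thm:main}. A bound on $|P|$ would give a bound on $N$,
since agents with the same profile and no name in $\varphi$ can be merged.
\end{proof}

\subsection{Filter bubble formation}

For a finite nonempty set $I$ of nominals and thresholds $\varepsilon<\eta$,
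put $f_I=\bigvee_{i\in I}i$. \citet{liyan} define a bubble by
\[
B_I^{\varepsilon,\eta}:=\bigwedge_{i\in I}@_i
\Bigl(\bigwedge_{j\in I}\dm\varepsilon j\land[\eta]f_I\Bigr).
\]
Their feed models assign one event to each agent by means of exhaustive and
exclusive preconditions. The event determines the agent's new attitudes, and
distances are then recomputed. A feed \emph{forms} the bubble in a network if
$B_I^{\varepsilon,\eta}$ is false before the update and true after it. Call a
feed \emph{simple} if each event keeps all attitudes, makes all of them true,
or makes all of them false. Such a feed has a finite description that does not
depend on the size of the network.

\begin{corollary}[Undecidability of formation]
Suppose that $T$ meets $(1/2,1)$, as every grid with $m\geq3$ does. Fix $I$ and
$\varepsilon<\eta<1$ in $T$. It is $\Sigma^0_1$-complete whether a given simple
feed with three events and preconditions in $\Lang_T$ forms
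$B_I^{\varepsilon,\eta}$ in some Hamming network.
\end{corollary}

\begin{proof}
Enumerating networks gives the upper bound. Given a formula $\varphi$ without
nominals, take the preconditions
\[
\neg\dm1\varphi,\qquad\dm1\varphi\land f_I,\qquad\dm1\varphi\land\neg f_I.
\]
The corresponding events keep all attitudes, make all true, and make all false.
If $\varphi$ is unsatisfiable, the feed never changes anything. Otherwise, take
a network satisfying $\varphi$ that uses no name in $I$. Add $|I|$ copies of
one agent, named by $I$. The formula $\varphi$ is still satisfied. The group is
not a bubble, since an outsider is at distance zero from it. After the update,
its internal distances are $0$ and its distances to outsiders are $1$. So the
feed forms the bubble. Theorem~\ref{thm:unimodal} gives the lower bound.
\end{proof}

\section{Conclusion}

We classified the population-independent logics of filter bubbles under
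normalized Hamming distance, for all finite sets of rational thresholds
containing $0$ and $1$. A single further threshold at most one half imposes only
the laws of a reflexive symmetric relation on profiles. Every other nonempty
choice of further thresholds allows the hybrid language to encode the halting
problem. In those cases, the complete calculi for fixed populations and
attitudes cannot be replaced by one effective calculus for their common laws.

Three questions are not settled here. Our models use distances that approach
the thresholds as the encoded computation grows, so the proof does not apply
when a fixed margin around each threshold is required. It uses nominals when
all thresholds in $(0,1)$ are at most one half, and we do not know whether they
can be removed. Finally, the calibration lemma relies on binary attitudes, and
it would be interesting to have a corresponding classification for cosine
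similarity of real vectors.

\end{document}
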